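\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{defn}[equation]{Definition}
\newtheorem{opqu}[equation]{Open Question}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\SIGN}{\mathbb{L}}
\newcommand{\UIND}{\mathbb{U}}
\newcommand{\WORLDS}{\mathbb{W}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\rest}{\mathord{\upharpoonright}}
\newcommand{\DEF}{\overset{\text{def}}{=}}
\newcommand{\PROOF}{\noindent\textsc{Proof}: }
\newcommand{\QED}{\hfill$\Box$\medskip}

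\title{The complexity of utility-invariant preference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A model of quantified preference logic is utility-invariant if its isomorphic
worlds have equal utility. We determine the complexity of validity in such
models for every effectively presented signature. The validities are
effectively enumerable if the vocabulary is infinite or has only nullary
symbols. For a finite vocabulary with a symbol of arity at least two, or with
two unary function symbols, they are recursively isomorphic to those of full
second-order logic, even if models have just two worlds. In the remaining cases
they are recursively isomorphic to those of first-order logic with the
H\"artig quantifier.
\end{abstract}

\section{Introduction}

\citet{QPL} added quantifiers to their logic of reason-based preference
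\citep{PBOR}. Among the conditions that they place on models is a form of
impartiality, which can be put informally as follows.
\begin{quote}
If one situation arises from another by permuting the individuals, then no
reason favors either of them.
\end{quote}
Suppose that $Px$ means that $x$ receives a vaccine, and that nothing else is
recorded. An impartial official may care how many people are vaccinated and how
many are not, but she may not care who they are. If the record also shows who
lives with whom, she may attend to the way that vaccination is distributed over
households.

Models that meet the condition are called \textit{utility-invariant}. Osherson
and Weinstein show that the validities of the unrestricted logic are
axiomatizable, and that utility invariance can yield new ones (\S4.4 and \S5.2
of their paper). We ask how complicated the new validities are. Can the logic
of an impartial agent be axiomatized?

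Theorem \ref{main} answers the question for every effectively presented
signature. Under invariance, a strict preference certifies that two worlds are
not isomorphic. When the vocabulary is one unary predicate, this gives the
logic the complexity of reasoning about cardinalities. When it is one binary
predicate, the logic has the complexity of full second-order logic, even for an
agent who contemplates only two worlds. We also find that, for a finite
vocabulary with a symbol of positive arity, invariant validity depends on
whether value is measured by rationals, by reals, or by a preorder. Without
invariance the three choices give the same validities.

The connection between isomorphism and higher-order strength has a history,
and we do not claim it as new. \citet{Vaa80} studied a quantifier that asserts
isomorphism, and \citet{She76} showed that the cardinalities of the rigid models
of a first-order sentence can form a very complicated class. \citet{LS96}
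observed that any forcing that adds a real makes the old real line isomorphic
to the old line with a point removed. Our Lemma \ref{full} is a version of their
example for arbitrary ordinals. What two worlds require is that all such
comparisons be compressed into one, between two structures that must also carry
the rest of the data. The compression uses a parity device of a kind familiar
from graph isomorphism \citep{CFI,KST}. We also borrow from \citet{Lin66} the
use of cardinalities to enforce well-foundedness, and from \citet{Kri62} the
coding of a binary relation by unary facts about worlds. A different
incompleteness phenomenon for quantified logics with selection functions is
established by \citet{KWW}. It turns on the selection function, whereas our
lower bounds hold however selection is made.

We first recall the logic, then state the classification. The lower bounds
occupy Sections \ref{sizeSec} and \ref{twoSec}, and the upper bounds are in the
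Appendix.

\section{Language and semantics}

\subsection{Formulas}

A \textit{signature} $(\SIGN,\UIND)$ consists of a vocabulary $\SIGN$ of
predicates and function symbols, and a nonempty set $\UIND$ of utility indices.
We assume throughout that both are countable and effectively presented. Nullary
symbols (sentence letters and constants) are allowed. Formulas are those of
first-order logic with identity, closed also under a binary connective
$\succeq_X$ for each $X\in\UIND$. The \textit{modal depth} of a formula is the
depth to which these connectives are nested. We fix one index, drop it from the
notation, and abbreviate:
\[
\varphi\succ\psi\ \DEF\ (\varphi\succeq\psi)\wedge\neg(\psi\succeq\varphi),
\qquad
\lozenge\varphi\ \DEF\ \varphi\succeq\varphi,
\qquad
\square\varphi\ \DEF\ \neg\lozenge\neg\varphi.
\]

\subsection{Models}

\begin{defn}
A \emph{utility model} $\MM=\tup{D,\WORLDS,t,u,s}$ has the following parts.
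\begin{enumerate}
\item $D$ and $\WORLDS$ are nonempty sets, of individuals and of worlds.
\item $t$ provides each world $w$ with an $\SIGN$-structure $\MM_w$ whose domain
is $D$.
\item $u$ provides each $X\in\UIND$ with a function $u_X:\WORLDS\to\mathbb{R}$.
\item $s$ selects a world $s(w,A)\in A$ for each $w\in\WORLDS$ and nonempty
$A\subseteq\WORLDS$.
\end{enumerate}
The pair $\tup{\WORLDS,s}$ is the \emph{frame} of $\MM$.
\end{defn}

Given an assignment $d$, each formula $\varphi$ expresses a set
$\varphi[\MM,d]$ of worlds. Atomic formulas, along with the terms in them, are
evaluated at $w$ in $\MM_w$. The Boolean connectives are classical, and
quantifiers range over $D$. Finally, $w\in(\theta\succeq_X\psi)[\MM,d]$ just in
case $\theta[\MM,d]$ and $\psi[\MM,d]$ are nonempty and
\[
u_X(s(w,\theta[\MM,d]))\ \ge\ u_X(s(w,\psi[\MM,d])).
\]
Hence $\lozenge\varphi$ and $\square\varphi$ say that $\varphi$ holds at some
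world and at every world, respectively. In a \textit{preorder model}, each
$u_X$ is replaced by a total preorder $\unrhd_X$ on $\WORLDS$. We count utility
models as preorder models in the obvious way. A sentence is \textit{satisfiable}
in a class of models if it holds at some world of one of them, and
\textit{valid} in the class if its negation is not satisfiable there.

\subsection{Utility invariance}

\begin{defn}
A utility model $\MM$ is \emph{utility-invariant}, or just \emph{invariant}, if
$\MM_v\cong\MM_w$ implies $u_X(v)=u_X(w)$ for all $X\in\UIND$. A preorder model
is invariant if $\MM_v\cong\MM_w$ implies $v\unrhd_X w$ for all $X\in\UIND$.
We write $\Inv(\SIGN,\UIND)$ for the set of sentences valid in the invariant
utility models.
\end{defn}

In the models that we construct for the lower bounds, all indices receive the
same utility function or preorder.

\section{The complexity of invariant validity}

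\subsection{The classification}

The \textit{H\"artig quantifier} forms from $\theta(x)$ and $\psi(y)$ a formula
saying that they define sets of the same cardinality. Let $L(I)$ be first-order
logic with this quantifier, and let $\Val_I$ be its set of valid sentences. Let
$\Val_2$ be the set of valid sentences of second-order logic under the full
semantics. In both cases the vocabulary has infinitely many predicates of each
arity.

\begin{defn}
A finite vocabulary is \emph{wide} if it contains a symbol of arity at least
two, or two unary function symbols. It is \emph{narrow} if it contains a unary
symbol but is not wide.
\end{defn}

\begin{thm}\label{main}
Let an effectively presented signature $(\SIGN,\UIND)$ be given.
\begin{enumerate}
\item\label{maina} If $\SIGN$ is infinite or has only nullary symbols, then
$\Inv(\SIGN,\UIND)$ is effectively enumerable.
\item\label{mainb} If $\SIGN$ is narrow, then $\Inv(\SIGN,\UIND)$ is recursively
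isomorphic to $\Val_I$.
\item\label{mainc} If $\SIGN$ is wide, then $\Inv(\SIGN,\UIND)$ is recursively
isomorphic to $\Val_2$. So is the set of sentences valid in the invariant
utility models with exactly two worlds.
\end{enumerate}
\end{thm}

The three cases are exhaustive. Neither $\Val_I$ nor $\Val_2$ is arithmetical,
since both logics characterize the natural numbers, so an axiomatization exists
only in the first case. Indeed, $\Val_2$ is $\Pi_2$-complete in the L\'evy
hierarchy \citep{Vaa01}. How far $\Val_I$ falls below $\Val_2$ depends on the
set-theoretic universe \citep[see][]{HKPV}. In particular, we do not assert
that the last two cases have different degrees. The number of worlds in
(\ref{mainc}) cannot be lowered, because in a model with one world
$\varphi\succeq_X\psi$ amounts to $\varphi\wedge\psi$.

The upper bounds are collected in the next proposition, which is proved in the
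Appendix.

\begin{prop}\label{upper}
\begin{enumerate}
\item\label{uppera} If $\SIGN$ is infinite or has only nullary symbols, then
$\Inv(\SIGN,\UIND)$ is effectively enumerable, and equals the set of sentences
valid in the invariant preorder models.
\item\label{upperb} If $\SIGN$ is narrow, then $\Inv(\SIGN,\UIND)$ is many-one
reducible to $\Val_I$.
\item\label{upperc} If $\SIGN$ is finite, then $\Inv(\SIGN,\UIND)$ is many-one
reducible to $\Val_2$. So is validity in the invariant utility models with two
worlds.
\end{enumerate}
\end{prop}

The converse reductions are supplied by Propositions \ref{hartig} and
\ref{second}. Any of these reductions can be made injective, by conjoining to
the output a tautology that encodes the input. Theorem \ref{main} then follows
from the theorem of \citet{Myh55} that sets which are one-one reducible to each
other are recursively isomorphic.

\subsection{Models of set theory}

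Both lower bounds interpret set theory in the domain of individuals. Fix a
finite fragment $T$ of ZFC that includes Extensionality and Foundation and
proves the finitely many elementary facts used below. These concern tuples,
ranks, alephs, well-orderings, power sets, parity of finite sets, and binary
sequences. By the Reflection Theorem, every set belongs to some $V_\lambda$ with
$\lambda$ a limit ordinal and $V_\lambda\models T$. In what follows, $V_\lambda$
always denotes such a structure. If $\NN=\tup{D,\varepsilon}$ is a model of $T$
and $a\in D$, we write $\hat a$ for $\{x\in D\mid x\eps a\}$.

\begin{lem}\label{card}
Let $\NN\models T$. Suppose that $|\hat\kappa|\neq|\hat\mu|$ whenever $\NN$ says
that $\kappa$ is an infinite cardinal and $\mu=\kappa^+$. Then $\NN$ is
isomorphic to a transitive set whose members are equinumerous in its sense iff
they are really equinumerous.
\end{lem}

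\PROOF
If $\alpha<\beta$ are ordinals of $\NN$, then
$\aleph_\alpha\subseteq\aleph_{\alpha+1}\subseteq\aleph_\beta$ holds in $\NN$.
So the true cardinality of the $\alpha$th aleph of $\NN$ increases strictly with
$\alpha$. Since the true cardinals are well-ordered, so are the ordinals of
$\NN$. The rank function of $\NN$ now shows that $\varepsilon$ is well-founded,
and we may take $\NN$ to be transitive. Its finite cardinals are then standard,
so distinct cardinals of $\NN$ have distinct true cardinalities. Each member of
$\NN$ is mapped onto one of these cardinals by a bijection in $\NN$.
\QED

Let $\sigma$ be a sentence of $L(I)$ or of second-order logic. We write
$\sigma^*$ for the sentence of set theory which says: there is a structure, and
for each subformula of $\sigma$ a set of assignments in that structure, such
that these sets obey the clauses of the truth definition and make $\sigma$ true.
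Assignments are treated as finite functions, so $T$ need not depend on $\sigma$.
Induction on subformulas gives the following standard facts.

\begin{lem}\label{abs}
\begin{enumerate}
\item If $\sigma$ has a model, then $\sigma^*$ holds in some $V_\lambda$.
\item If $\sigma\in L(I)$, and $\sigma^*$ holds in a transitive model of $T$
that is correct about equinumerosity, then $\sigma$ has a model.
\item If $\sigma$ is second-order, and $\sigma^*$ holds in a transitive model of
$T$ that contains all subsets of its members, then $\sigma$ has a model.
\end{enumerate}
\end{lem}

In each of the next two sections we define a modal formula $x\eps y$ whose truth
value does not vary from world to world. In any preorder model, it therefore
defines a single structure $\NN=\tup{D,\varepsilon}$. We write
$\theta^\varepsilon$ for the result of putting this formula in place of
membership in $\theta$, renaming bound variables as needed. Thus
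$T^\varepsilon$ holds at a world iff $\NN\models T$.

\section{Comparing sizes}\label{sizeSec}

Suppose for this section that $\SIGN$ is finite and has a symbol of positive
arity. We show that the H\"artig quantifier can be simulated. The idea is to
devote a world to each cardinal of $\NN$, and to require that the agent never be
indifferent between a cardinal and the next one.

\subsection{Worlds as sets}

Choose a symbol of positive arity. For $A\subseteq D$ and $o\in D\setminus A$,
define an $\SIGN$-structure $\mathfrak{S}(A,o)$ on $D$ as follows. If the chosen
symbol is a predicate $P$, then $Px_1\dots x_n$ holds iff $x_1\in A$. If it is a
function symbol $f$, then $f(x_1,\dots,x_n)$ is $o$ for $x_1\in A$, and is $x_1$
otherwise. All other predicates are empty, all other function symbols of
positive arity return their first argument, and all constants denote $o$.

The set $A$ is defined in $\mathfrak{S}(A,o)$ by a formula $\pi(x)$, namely,
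$Px\dots x$ or $f(x,\dots,x)\neq x$. Since $\SIGN$ is finite, the structures of
this form are the models of a first-order sentence $\gamma$. Clearly:
\begin{equation}\label{siso}
\mathfrak{S}(A,o)\cong\mathfrak{S}(A',o')\quad\text{iff}\quad
|A|=|A'|\ \text{ and }\ |D\setminus A|=|D\setminus A'|.
\end{equation}
Now define:
\begin{align*}
x\eps y\ &\DEF\ \lozenge\,\forall z\,(\neg\pi(z)\leftrightarrow(z=x\vee z=y))
\ \wedge\ \lozenge\,(\pi(x)\wedge\neg\pi(y)\wedge\exists^{\ge3}z\,\neg\pi(z)),\\
\chi(x)\ &\DEF\ \gamma\wedge\forall z\,(\pi(z)\leftrightarrow z\eps x),\\
x\mathbin{\#}y\ &\DEF\ (\chi(x)\succ\chi(y))\vee(\chi(y)\succ\chi(x)),\\
\Psi\ &\DEF\ T^\varepsilon\wedge\forall x\forall y\,
\big((x\text{ is an infinite cardinal and }y=x^+)^\varepsilon
\rightarrow x\mathbin{\#}y\big).
\end{align*}

\begin{lem}\label{sound}
If $\Psi$ holds at a world of an invariant preorder model, then $\NN$ satisfies
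the hypothesis of Lemma \ref{card}.
\end{lem}

\PROOF
Let $\kappa$ be an infinite cardinal of $\NN$, with successor $\mu$. Then
$\kappa\mathbin{\#}\mu$ holds, so worlds are selected for $\chi(\kappa)$ and
$\chi(\mu)$, and one is strictly better than the other. They carry structures
$\mathfrak{S}(\hat\kappa,o)$ and $\mathfrak{S}(\hat\mu,o')$, which by invariance
are not isomorphic. The complements of $\hat\kappa$ and $\hat\mu$ both have
cardinality $|D|$, since they contain $\{\{x\}\}^{\NN}$ for every $x\in D$. So
$|\hat\kappa|\neq|\hat\mu|$ by (\ref{siso}).
\QED

For the other direction we use the \textit{standard worlds} over $D=V_\lambda$.
These are the transitive members of $V_\lambda$, together with the sets
$D\setminus\{x,y\}$ for $x\in y\in V_\lambda$. The world $A$ carries
$\mathfrak{S}(A,o)$ for some $o\notin A$, and the selection function is
arbitrary.

\begin{lem}\label{std}
In a model with the standard worlds, $\varepsilon$ is true membership, and for
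each ordinal $\kappa<\lambda$ the formula $\chi(\kappa)$ holds at the world
$\kappa$ only. The model is invariant if the value of each world $A$ depends
only on $|A|$.
\end{lem}

\PROOF
The first conjunct of $x\eps y$ holds iff $x\in y$ or $y\in x$. The second holds
iff some transitive member of $V_\lambda$ contains $x$ but not $y$. If $x\in y$
then the transitive closure of $\{x\}$ is such a set, and if $y\in x$ there is
none. So $\varepsilon$ is membership. The claim about $\chi(\kappa)$ follows,
and invariance follows from (\ref{siso}).
\QED

\subsection{The H\"artig quantifier}

\begin{prop}\label{hartig}
Let $\SIGN$ be finite, with a symbol of positive arity. A sentence $\sigma$ of
$L(I)$ has a model iff $\Psi\wedge(\sigma^*)^\varepsilon$ is satisfiable in an
invariant utility model. The utilities can be taken from $\{0,1\}$.
\end{prop}

\PROOF
From right to left, apply Lemmas \ref{sound}, \ref{card} and \ref{abs}(b). From
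left to right, choose $V_\lambda\models\sigma^*$ and take the standard worlds.
Let $u(A)=1$ if $|A|=\aleph_\alpha$ for an odd ordinal $\alpha$, and let
$u(A)=0$ otherwise. The cardinals of $V_\lambda$ are true cardinals, and
consecutive infinite ones receive different utilities. By Lemma \ref{std}, the
model is invariant and satisfies $\Psi\wedge(\sigma^*)^\varepsilon$.
\QED

\section{Two worlds}\label{twoSec}

Suppose for this section that $\SIGN$ is wide. Our goal is the following.

\begin{prop}\label{second}
From a second-order sentence $\sigma$ one can compute a sentence $\Phi_\sigma$
of modal depth two with these properties.
\begin{enumerate}
\item If $\Phi_\sigma$ is satisfiable in an invariant preorder model, then
$\sigma$ has a model.
\item If $\sigma$ has a model, then every frame with at least two worlds
underlies an invariant utility model, with utilities in $\{0,1\}$, that
satisfies $\Phi_\sigma$.
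\end{enumerate}
\end{prop}

There are three steps. First, a model of $T$ that omits a subset of one of its
sets is wrong about some isomorphism. Second, all of its opinions about
non-isomorphism can be checked with one pair of graphs. Third, this pair can be
turned into two worlds from which the membership relation is recoverable.

\subsection{Tests}

\begin{defn}
A \emph{test} of $\NN\models T$ is an element $p=\tup{A_0,A_1}$ such that $\NN$
says that $A_0$ and $A_1$ are non-isomorphic binary relations. (A relation is
viewed as a structure on its field.) The test \emph{fails} if the two relations
$\{(a,b)\mid\tup{a,b}^{\NN}\eps A_i\}$, $i=0,1$, are in fact isomorphic.
\end{defn}

Every model of $T$ has tests. No test of $V_\lambda$ fails, since an isomorphism
between two of its members would itself be a member.

\begin{lem}\label{full}
If no test of $\NN\models T$ fails, then $\NN$ is isomorphic to a transitive set
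that contains all subsets of its members.
\end{lem}

\PROOF
The identity relations on an infinite cardinal of $\NN$ and on its successor
form a test. So Lemma \ref{card} applies, and we may take $\NN$ to be
transitive. Suppose that it omits a subset of one of its members. Every member
is in bijection with an ordinal inside $\NN$, so there is an ordinal
$\delta\in\NN$ and a function $x:\delta\to\{0,1\}$ with $x\notin\NN$. Take
$\delta$ least. Then $\delta$ is a limit, and $x\rest\alpha\in\NN$ for all
$\alpha<\delta$.

Let $B\in\NN$ be the set of binary sequences in $\NN$ of length at most
$\delta$. Write $0^\alpha$ for the sequence of $\alpha$ zeros, and let
$B'=B\setminus\{0^\delta\}$. Order both sets by inclusion. According to $\NN$,
every chain in $B$ has an upper bound, namely its union, whereas the chain
$\{0^\alpha\mid\alpha<\delta\}$ has none in $B'$. So the two orders form a test.

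We show that this test fails. Let $y\in B$ have length $\beta$. If $y$ is an
initial segment of $x$, then $\beta<\delta$ because $x\notin\NN$, and we put
$h(y)=0^\beta$. Otherwise, let $\alpha$ be the first place at which $y$ differs
from $x$, and let $h(y)$ be the sequence of length $\beta$ that is $0$ below
$\alpha$, is $1$ at $\alpha$, and agrees with $y$ above $\alpha$. In both cases
$h(y)\in B'$.

The map $h:B\to B'$ has an inverse. It sends $0^\beta$ to $x\rest\beta$. It
sends a sequence $z$ whose first $1$ is at $\alpha$ to the sequence of the same
length that agrees with $x$ below $\alpha$, differs from $x$ at $\alpha$, and
agrees with $z$ above $\alpha$. These sequences lie in $\NN$, since only proper
initial segments of $x$ are involved. Finally, $h$ preserves lengths and
commutes with taking initial segments. So it is an isomorphism of the two
orders, contrary to hypothesis.
\QED

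\subsection{Combining the tests}

By a \textit{graph} we mean a collection of directed edges, each of which has one
of the colors $1,\dots,9$. Loops are allowed, as are parallel edges of different
colors. The vertices are the endpoints of edges, and isomorphisms preserve
colors. Fix $\NN=\tup{D,\varepsilon}\models T$. From now on, numerals and tuples
are computed in $\NN$, with $\tup{a,b,c}=\tup{a,\tup{b,c}}$ and so forth.

For $j=0,1$ we define a graph $G_j$. In the table, $p=\tup{A_0,A_1}$ ranges over
tests, $i$ over $\{0,1\}$, and $S$ over the elements that $\NN$ regards as
finite sets of tests.
\[
\begin{array}{cll}
\text{color}&\text{edge}&\text{condition}\\ \hline
4&\tup{0,x}\to\tup{0,y}&x\eps y\\
5&\tup{1,p,i}\to\tup{0,p}&\\
6&\tup{2,p,i,a}\to\tup{1,p,i}&a\text{ is in the field of }A_i\\
7&\tup{2,p,i,a}\to\tup{2,p,i,b}&\tup{a,b}\eps A_i\\
8&\tup{3,S}\to\tup{1,p,i}&i=1\text{ iff }p\eps S\\
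9&\tup{3,S}\to\tup{3,S}&\NN\models|S|\equiv j\pmod 2
\end{array}
\]
The two graphs differ only in color $9$.

\begin{lem}\label{parity}
If some test of $\NN$ fails, then $G_0\cong G_1$. If $\NN=V_\lambda$, then
$G_0\not\cong G_1$.
\end{lem}

\PROOF
Suppose that $p=\tup{A_0,A_1}$ fails, and let $g$ be an isomorphism that
witnesses this. Exchange $\tup{1,p,0}$ with $\tup{1,p,1}$. Exchange
$\tup{2,p,0,a}$ with $\tup{2,p,1,g(a)}$ for each $a$ in the field of $A_0$. Send
each $\tup{3,S}$ to $\tup{3,S\triangle\{p\}}$, the symmetric difference being
taken in $\NN$. Fix all other vertices. This permutation preserves colors
$4$--$8$ and reverses the parity of every $S$. So it carries $G_0$ onto $G_1$.

Now let $\NN=V_\lambda$, and suppose that $h:G_0\to G_1$ is an isomorphism. The
edges of color $4$ form a copy of $\tup{V_\lambda,\in}$, which is rigid, so $h$
fixes every $\tup{0,x}$. By color $5$, for each test $p$ it either fixes or
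exchanges $\tup{1,p,0}$ and $\tup{1,p,1}$. If it exchanged them, colors $6$ and
$7$ would show that $p$ fails. So it fixes them all. By color $8$, it then fixes
$\tup{3,\emptyset}$. But this vertex has a loop in $G_0$ and none in $G_1$.
\QED

\subsection{Storing the membership relation}

The graphs $G_j$ contain a copy of $\varepsilon$, but our sentence will need
$\varepsilon$ itself, as a relation on all of $D$. Neither world can display it
whole, for the world would then be rigid. We therefore divide it between them.

Let $K_j=\{\tup{j,x}\mid x\in D\}$ for $j=0,1$. These sets are disjoint. Define
a graph $H_j$ as follows. Whenever $x\eps y$, give $z=\tup{2,x,y}$
\begin{itemize}\setlength{\itemsep}{0mm}
\item a loop of color $1$;
\item an edge of color $2$ to $x$, provided that $x\notin K_j$;
\item an edge of color $3$ to $y$, provided that $y\notin K_j$.
\end{itemize}
No vertex of $H_j$ is in $K_j$. Let $\Gamma_j$ be the union of three graphs,
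whose vertex sets are pairwise disjoint:
\begin{itemize}\setlength{\itemsep}{0mm}
\item $H_j$;
\item the copy of $H_{1-j}$ under the map $v\mapsto\tup{j,0,v}$;
\item the copy of $G_j$ under the map $v\mapsto\tup{j,1,v}$.
\end{itemize}
In colors $1$--$3$, each $\Gamma_j$ is a disjoint sum of $H_0$ and $H_1$. In the
other colors it is a copy of $G_j$. Hence:
\begin{equation}\label{gamiso}
\Gamma_0\cong\Gamma_1\quad\text{iff}\quad G_0\cong G_1.
\end{equation}

\begin{lem}\label{store}
For $x,y\in D$, we have $x\eps y$ iff some $z$ has a loop of color $1$ in both
$\Gamma_0$ and $\Gamma_1$, an edge of color $2$ to $x$ in at least one of them,
and an edge of color $3$ to $y$ in at least one of them.
\end{lem}

\PROOF
The loops of color $1$ in $\Gamma_j$ are at the points $\tup{2,a,b}$ with
$a\eps b$, and at certain points of $K_j$. As $K_0\cap K_1=\emptyset$, only the
former have loops in both graphs. An edge of color $2$ from $\tup{2,a,b}$ can go
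only to $a$. It is present in at least one graph, because $a$ does not belong to
both $K_0$ and $K_1$. The same holds for color $3$ and $b$.
\QED

Next we convert $\Gamma_j$ into an $\SIGN$-structure $\mathfrak{B}_j$ with domain
$D$. For each edge $x\to y$ of color $c$ in $\Gamma_j$, take the auxiliary points
$e_i=\tup{j,2,c,i,x,y}$, $0\le i\le c$. They are not vertices of $\Gamma_j$. Draw
uncolored \textit{arrows}
\begin{equation}\label{arrows}
e_0\Rightarrow e_1\Rightarrow\dots\Rightarrow e_c,\qquad
e_0\Rightarrow x,\qquad e_c\Rightarrow y.
\end{equation}
There are no other arrows. Use the first of the following cases that applies.
\begin{itemize}\setlength{\itemsep}{0mm}
\item If $\SIGN$ has a predicate $R$ of arity at least two, let $Rx_1x_2\dots$
hold iff $x_1\Rightarrow x_2$.
\item If $\SIGN$ has a function symbol $F$ of arity at least two, let
$F(x_1,x_2,\dots)$ be $x_2$ if $x_1\Rightarrow x_2$, and $x_1$ otherwise.
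\item If $\SIGN$ has unary function symbols $f,g$, then for each edge as above
let $f(e_i)=e_{i+1}$ for $i<c$, $f(e_c)=y$, and $g(e_0)=x$. Let $f$ and $g$ fix
all their other arguments.
\end{itemize}
The remaining predicates are empty, the remaining function symbols of positive
arity return their first argument, and all constants denote $\tup{j,3,0}$.

\begin{lem}\label{code}
There are first-order $\SIGN$-formulas $\rho_1,\dots,\rho_9$, independent of
$\NN$ and $j$, such that $\rho_c$ defines in $\mathfrak{B}_j$ the edges of
$\Gamma_j$ of color $c$. Moreover, $\mathfrak{B}_0\cong\mathfrak{B}_1$ iff
$G_0\cong G_1$.
\end{lem}

\PROOF
No arrow is a loop. So in the three cases, $x\Rightarrow y$ is defined by
\[
Rxy\dots y,\qquad x\neq y\wedge F(x,y,\dots,y)=y,\qquad
x\neq y\wedge(fx=y\vee gx=y).
\]
Let $\rho_c(x,y)$ say that no arrow leaves $x$ or $y$, and that there are points
$e_0,\dots,e_c$ with the arrows in (\ref{arrows}). Every edge of color $c$
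satisfies $\rho_c$. Conversely, suppose that $\rho_c(x,y)$ holds. Arrows leave
exactly the auxiliary points, so the witnesses $e_0,\dots,e_c$ are consecutive
auxiliary points of a single edge, while $x$ and $y$ are not auxiliary. Only the
first and last auxiliary points of an edge have arrows to non-auxiliary points.
Since $c\ge1$, it follows that $e_0$ is first and $e_c$ is last. So the edge has
color $c$ and runs from $x$ to $y$.

Consequently, an isomorphism $\mathfrak{B}_0\to\mathfrak{B}_1$ restricts to an
isomorphism $\Gamma_0\to\Gamma_1$. Conversely, an isomorphism
$\Gamma_0\to\Gamma_1$ extends to the auxiliary points, edge by edge. In
$\mathfrak{B}_j$ there remain $|D|$ unused points, since these include all
$\tup{j,3,x}$. Match the unused points by any bijection that sends $\tup{0,3,0}$
to $\tup{1,3,0}$. The result is an isomorphism
$\mathfrak{B}_0\to\mathfrak{B}_1$. Now apply (\ref{gamiso}).
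\QED

\subsection{The reduction}

\noindent\textsc{Proof of Proposition \ref{second}}:
Each symbol of $\SIGN$ has an interpretation in $\mathfrak{B}_j$ that is defined
in $\NN$ by a formula of set theory, the same for all $\NN\models T$. Since
$\SIGN$ is finite, there is thus a first-order sentence $\beta_j$, in $\SIGN$
plus membership, which says that the $\SIGN$-structure at hand is
$\mathfrak{B}_j$. Define:
\begin{align*}
x\eps y\ &\DEF\ \exists z\,\big(\square\rho_1(z,z)\wedge\lozenge\rho_2(z,x)
\wedge\lozenge\rho_3(z,y)\big),\\
\Phi_\sigma\ &\DEF\ T^\varepsilon\wedge(\sigma^*)^\varepsilon\wedge
(\beta_0^\varepsilon\succ\beta_1^\varepsilon).
\end{align*}

For (a), suppose that $\Phi_\sigma$ holds at a world of an invariant preorder
model. Then $\NN=\tup{D,\varepsilon}$ satisfies $T$ and $\sigma^*$. The worlds
selected for $\beta_0^\varepsilon$ and $\beta_1^\varepsilon$ carry the structures
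$\mathfrak{B}_0$ and $\mathfrak{B}_1$ built from $\NN$. The first is strictly
better than the second, so they are not isomorphic. By Lemmas \ref{code} and
\ref{parity}, no test of $\NN$ fails. By Lemmas \ref{full} and \ref{abs}(c),
$\sigma$ has a model.

For (b), choose $V_\lambda\models\sigma^*$, let $D=V_\lambda$, and build
$\mathfrak{B}_0$ and $\mathfrak{B}_1$ from $V_\lambda$. Give one world of the
frame the structure $\mathfrak{B}_0$ and utility $1$. Give all the others
$\mathfrak{B}_1$ and utility $0$. The model is invariant by Lemmas \ref{parity}
and \ref{code}. By Lemmas \ref{store} and \ref{code}, $\varepsilon$ is true
membership. So $\beta_0^\varepsilon$ holds exactly at the first world, and
$\beta_1^\varepsilon$ exactly at the others. Whatever the selection function,
$\Phi_\sigma$ holds everywhere.
\QED

Because the frame in (b) is arbitrary, conditions on frames cannot restore
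axiomatizability unless they allow only one world.

\begin{cor}
Let $\SIGN$ be wide, and let $\mathcal{F}$ be a class of frames, one of which
has at least two worlds. Then $\Val_2$ is many-one reducible to validity in the
invariant utility models over $\mathcal{F}$. This applies in particular to the
reflexive, the transitive, and the metric frames of \citet{QPL}.
\end{cor}

The construction also has a consequence that involves no modality.

\begin{cor}
Let $R,R'$ be binary predicates. The set of first-order sentences $\psi(R,R')$
such that $\tup{D,R}\cong\tup{D,R'}$ in every model $\tup{D,R,R'}$ of $\psi$ is
recursively isomorphic to $\Val_2$.
\end{cor}

\PROOF
That $\psi$ belongs to the set is a second-order validity claim. For the converse
reduction, take $\SIGN=\{R\}$. In the definition of $\varepsilon$, read
$\square\theta$ as $\theta(R)\wedge\theta(R')$, and $\lozenge\theta$ as
$\theta(R)\vee\theta(R')$. By the preceding proof, $\sigma$ has a model iff
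$T^\varepsilon\wedge(\sigma^*)^\varepsilon\wedge\beta_0^\varepsilon(R)\wedge
\beta_1^\varepsilon(R')$ has a model in which the two relations are not
isomorphic. Both reductions can be made injective as before.
\QED

\section{The range of utility}

\citet[\S\S4.4--4.5]{QPL} show that preorders, real utilities and rational
utilities yield the same validities, and they offer this in support of
representing preference by utility. For invariant models, the agreement between
preorders and reals survives only in the first case of Theorem \ref{main}
[see Proposition \ref{upper}(\ref{uppera})].

\begin{prop}\label{range}
Let $\SIGN$ be finite, with a symbol of positive arity.
\begin{enumerate}
\item Some sentence is satisfiable in an invariant preorder model, but in no
invariant utility model.
\item Some sentence is satisfiable in an invariant utility model, but in none
whose utilities are rational.
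\item There is an explicit sentence that belongs to $\Inv(\SIGN,\UIND)$ iff the
Continuum Hypothesis holds.
\end{enumerate}
\end{prop}

\PROOF
We return to the formulas of Section \ref{sizeSec}. If $\Psi$ holds at a world
$w$ of an invariant model, then by Lemmas \ref{sound} and \ref{card} we may take
$\NN$ to be transitive and correct about equinumerosity. So $\omega_n^{\NN}$ has
cardinality at least $\aleph_n$, for $n=1,2$.

For (a), conjoin $\Psi$ with the statement that more is better:
\[
\forall x\forall y\,\big((x,y\text{ are infinite cardinals and }x<y)^\varepsilon
\rightarrow(\chi(y)\succ\chi(x))\big).
\]
The conjunction holds when the standard worlds are preordered by cardinality. In
an invariant utility model, the utilities of the worlds selected at $w$ for
$\chi(\aleph_\alpha^{\NN})$, $\alpha<\omega_1^{\NN}$, would form an uncountable,
strictly increasing, well-ordered sequence of reals. There is no such sequence.

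For $n=1,2$, let $\Theta_n$ be the conjunction of $\Psi$ with
\[
\forall x\forall y\,\big((x,y\text{ are distinct infinite cardinals below }
\aleph_{\omega_n})^\varepsilon\rightarrow x\mathbin{\#}y\big).
\]
An invariant utility model of $\Theta_n$ uses at least $\aleph_n$ utility values.
Conversely, suppose that there are at least $\aleph_n$ reals. Take the standard
worlds with $\lambda>\aleph_{\omega_n}$. Assign distinct reals to the
cardinalities $\aleph_\alpha$ with $\alpha<\omega_n$, and treat the other
cardinalities as in the proof of Proposition \ref{hartig}. The resulting model
is invariant and satisfies $\Theta_n$. So $\Theta_1$ witnesses (b), and
$\neg\Theta_2$ witnesses (c).
\QED

The proof of Proposition \ref{hartig} needs arbitrarily large sets of worlds,
whereas a metric model has only countably many. We therefore do not know how
metricity affects the narrow case.

\begin{opqu}
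If $\SIGN$ consists of one unary predicate, what is the complexity of validity
in the invariant metric models?
\end{opqu}

\section*{Appendix}

We prove Proposition \ref{upper}. The starting point is a first-order
description of preorder models, in the manner of the appendix to \citet{QPL}.
Many-sorted structures and function symbols are eliminated in the usual way.

\subsection*{Codes}

Let $\varphi$ be a sentence whose variables are among $x_1,\dots,x_k$, and let
$\SIGN_0\subseteq\SIGN$ be finite and contain its symbols. When $\SIGN$ is finite
we take $\SIGN_0=\SIGN$. A \textit{code} for $\varphi$ has nonempty sorts $D$ and
$\WORLDS$, and the following data.
\begin{itemize}\setlength{\itemsep}{0mm}
\item An $\SIGN_0$-structure $\MM_w$ on $D$ for each $w\in\WORLDS$, given by
adding a world argument to each symbol.
\item A total preorder $\unrhd_X$ on $\WORLDS$ for each index $X$ in $\varphi$.
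\item For each subformula $\theta$, a relation that assigns a set
$Z_\theta(\bar a)\subseteq\WORLDS$ to each $\bar a\in D^k$, and a function
$s_\theta:\WORLDS\times D^k\to\WORLDS$.
\end{itemize}
The data must meet these conditions.
\begin{itemize}\setlength{\itemsep}{0mm}
\item If $Z_\theta(\bar a)\neq\emptyset$ then
$s_\theta(w,\bar a)\in Z_\theta(\bar a)$.
\item If $Z_\theta(\bar a)=Z_\psi(\bar b)$ then
$s_\theta(w,\bar a)=s_\psi(w,\bar b)$.
\item The sets $Z_\theta(\bar a)$ obey the semantic clauses, with
$s_\theta(w,\bar a)$ in the role of $s(w,Z_\theta(\bar a))$.
\item Some $Z_\varphi(\bar a)$ is nonempty.
\end{itemize}
The codes are the models of a first-order sentence computable from $\varphi$.

A preorder model that satisfies $\varphi$ yields a code; put
$s_\theta(w,\bar a)=w$ when $Z_\theta(\bar a)$ is empty. Conversely, a code
yields a preorder model for $\SIGN_0$ that satisfies $\varphi$. Indeed, the first
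two conditions define $s$ unambiguously on the nonempty sets $Z_\theta(\bar a)$.
Extend it arbitrarily to the other nonempty sets, and let the unused indices
rank all worlds equally. By induction, $Z_\theta(\bar a)$ is the set of worlds
that $\theta$ expresses under $\bar a$. If the code is countable then the model
comes from a utility model, since a countable total preorder is induced by a map
into the rationals.

\subsection*{The enumerable case}

We show that there is a first-order condition on codes with two properties.
Every invariant preorder model of $\varphi$ yields a code that meets it, and
every countable code that meets it yields an invariant utility model of
$\varphi$ for the whole of $\SIGN$. Part (\ref{uppera}) then follows from the
L\"owenheim--Skolem and completeness theorems.

Suppose that $\SIGN$ is finite and has only nullary symbols. Two worlds are
isomorphic iff they agree on the sentence letters and on the equations between
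constants. So invariance is itself a first-order condition.

Suppose that $\SIGN$ has infinitely many predicates. Then no condition is needed.
List the worlds of a countable code without repetition as $w_0,w_1,\dots$, and
choose distinct predicates $P_0,P_1,\dots$ outside $\SIGN_0$. Make $P_n$ universal
at $w_n$ and empty elsewhere, and interpret the remaining symbols arbitrarily. No
two worlds are now isomorphic.

Finally, suppose that $\SIGN$ is infinite but has finitely many predicates, and
put them all in $\SIGN_0$. The condition is that either $|D|\ge2$, or else worlds
that agree on all predicates are ranked equally. For $|D|=1$ this is just
invariance. For $|D|\ge2$, choose distinct $a,b\in D$ and distinct function
symbols $f,f_0,f_1,\dots$ outside $\SIGN_0$. Let $f$ be constantly $a$ at every
world. Let $f_n$ be constantly $b$ at $w_n$ and constantly $a$ elsewhere. Again
no two worlds are isomorphic.

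\subsection*{Real utilities and the second-order bound}

Now let $\SIGN$ be finite. With the help of extra symbols, $L(I)$ can require a
linear order $J$ to be a well-order \citep{Lin66}. One asks for subsets $Y_i$
($i\in J$) of a new sort such that $Y_i\subseteq Y_j$ and $|Y_i|\neq|Y_j|$
whenever $i<j$. In particular, we can add to a code a sort that is required to
have order type $\omega$.

Add also sets $C_X(w)\subseteq\omega$, and require that
\[
v\unrhd_X w\quad\text{iff}\quad C_X(w)\subseteq C_X(v).
\]
Such sets exist iff $\unrhd_X$ is induced by a real function. In one direction,
enumerate the rationals as $q_n$ and put $C_X(w)=\{n\mid q_n<u_X(w)\}$. In the
other, put $u_X(w)=\sum_{n\in C_X(w)}2^{-n}$, and use the totality of $\unrhd_X$.

It remains to express invariance. Second-order logic defines both the H\"artig
quantifier and the relation $\MM_v\cong\MM_w$. So we can compute a second-order
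sentence that has a model iff $\varphi$ is satisfiable in an invariant utility
model. We may also add that $|\WORLDS|=2$. This proves part (\ref{upperc}).

\subsection*{Isomorphism in a narrow vocabulary}

For part (\ref{upperb}), let $\SIGN$ be narrow. It suffices to add further
symbols and $L(I)$-axioms such that every code has an expansion satisfying the
axioms, and such that one $L(I)$-formula defines $\MM_v\cong\MM_w$ in all such
expansions. The method is a transfinite form of color refinement.

Add a sort of \textit{points}, in bijection with $\WORLDS\times D$. Let $f$ act
on the points of each world as the unary function of that world does, or as the
identity if $\SIGN$ has no unary function symbol. The \textit{color} of $(w,a)$
records the unary predicates true of $a$ at $w$, the constants that denote $a$ at
$w$, and the sentence letters true at $w$. There are finitely many colors. An
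isomorphism between worlds is the same as a color-preserving bijection between
their points that commutes with $f$.

Using the sort $\omega$, add the map $(n,x)\mapsto f^n(x)$ with its recursion
equations. Two points $x,y$ are in the same \textit{component} if $f^m(x)=f^n(y)$
for some $m,n$. Write $x\equiv y$ if some isomorphism from the component of $x$
onto the component of $y$ sends $x$ to $y$. Call $x,y$ \textit{alike} if they
have the same color and, for all $n$, $f^n(x)=x$ iff $f^n(y)=y$. Given an
equivalence relation $E$ on points, say that $x,y$ \textit{agree on} $E$ if
$f(x)\mathrel{E}f(y)$ and
\[
|f^{-1}(x)\cap C|=|f^{-1}(y)\cap C|\quad\text{for every $E$-class $C$.}
\]
Call $E$ \textit{stable} if $E$-equivalent points are alike and agree on $E$.
Likeness, agreement and stability are expressible in $L(I)$.

\begin{lem}\label{stable}
If $E$ is stable and $x\mathrel{E}y$, then $x\equiv y$.
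\end{lem}

\PROOF
Let $O_0=\{f^n(x)\mid n<\omega\}$ and $O_{k+1}=f^{-1}(O_k)$, and define $O'_k$ in
the same way from $y$. These sets increase with $k$, and their unions are the
components of $x$ and $y$. We construct bijections $h:O_k\to O'_k$, each
extending the last, that commute with $f$ and satisfy $z\mathrel{E}h(z)$. Their
union is the required isomorphism.

For all $m$ we have $f^m(x)\mathrel{E}f^m(y)$, so these points are alike. Hence
$f^m(x)=f^n(x)$ iff $f^m(y)=f^n(y)$, and we may put $h(f^n(x))=f^n(y)$ on $O_0$.

Suppose that $h$ is defined on $O_k$. To extend it, we need a bijection
\[
(f^{-1}(z)\cap C)\setminus O_k\ \longrightarrow\
(f^{-1}(h(z))\cap C)\setminus O'_k
\]
for each $z\in O_k$ and each $E$-class $C$. By stability, the two sets have the
same cardinality before $O_k$ and $O'_k$ are removed. If $k=0$, the parts removed
are finite and are matched by $h$, so the remainders have the same cardinality.
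If $k>0$ and $z\in O_{k-1}$, both remainders are empty. If $k>0$ and
$z\notin O_{k-1}$, nothing is removed from either set.
\QED

Now add a well-ordered sort $J$ with a last element $\ast$, and equivalence
relations $E_i$ ($i\in J$) on points, given by one ternary predicate. The axioms
say that $E_\ast$ is stable, and that
\[
x\mathrel{E_i}y\quad\text{iff}\quad
x,y\text{ are alike and agree on }E_j\text{ for all }j<i.
\]
Such an expansion always exists. For, carried out along the ordinals, this
recursion gives a decreasing sequence of equivalence relations. So
$E_\alpha=E_{\alpha+1}$ for some $\alpha$. Then $E_\alpha$ is stable, and we take
$J=\alpha+1$.

In any such expansion, $x\equiv y$ implies $x\mathrel{E_i}y$, by induction on
$i$. Indeed, let $h$ be an isomorphism of components with $h(x)=y$. Then $x,y$
are alike, and $z\equiv h(z)$ for all $z$ in the component of $x$. By the
induction hypothesis, $h$ preserves $E_j$-classes for each $j<i$, so $x,y$ agree
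on $E_j$. Together with Lemma \ref{stable}, this shows that $E_\ast$ is exactly
$\equiv$.

Finally, add a predicate that picks one representative from each component. A
component is isomorphic to the component of $z$ iff it contains a point
$E_\ast$-equivalent to $z$. So $\MM_v\cong\MM_w$ iff, for every point $z$, the
worlds $v$ and $w$ have equally many representatives whose components contain a
point $E_\ast$-equivalent to $z$. This is a formula of $L(I)$, and the proof of
Proposition \ref{upper} is complete.
\QED

\end{document}
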